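# The Price of Unknown Noise Rates in Debiased Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratings in recommender systems are both selectively observed and noisy. Li et al. (KDD 2024) give unbiased estimators of a model's true prediction inaccuracy when the two noise rates are known. They identify these rates from "anchor" user-item pairs whose true preference is certain. However, each pair is rated at most once, and the anchors are not marked. We ask how accurately the true prediction inaccuracy can then be estimated, and answer up to constant factors for well-conditioned low-rank preferences. With $N$ users, about $d$ ratings per user, and a fraction $\alpha$ of anchors, the minimax error is

$$
\min\Big\{1,\sqrt{\tfrac{\log N}{d}}\Big\}\cdot\min\Big\{1,\frac{\log(1/\alpha)\,\log(e+\frac{\log N}{d})}{\log N}\Big\}^2
$$

for every $d$ above a constant. With a single anchor of each kind, consistency requires $d\gg\log N$. With a constant fraction, a bounded number of ratings per user suffices, and selecting an anchor is provably suboptimal. Our estimator evaluates Chebyshev polynomials on synthetic repeated ratings. It adapts to $\alpha$ and needs the propensities only up to unknown user and item factors.

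## 1 Introduction

A recommender system (RS) is evaluated on the ratings that users choose to give, and these are missing not at random (MNAR). Inverse-propensity-scoring (IPS) and doubly robust (DR) methods correct for this selection [18]. The ratings may also differ from the true preferences, which is called outcome measurement error (OME).

Li et al. [12] treat both problems together. They define the *true prediction inaccuracy* $\mathcal P^*$ and propose OME-EIB, OME-IPS, and OME-DR estimators for it. These estimators need the false negative rate $\rho_{01}$ and the false positive rate $\rho_{10}$. Under weak separability [14], some pair is certainly liked and some pair is certainly disliked, so the extreme rating probabilities determine the two rates. The algorithm of [12] therefore selects two extreme pairs and reads the rates off a fitted model.

This settles identification but leaves accuracy open. Existing rates for estimating label noise rely on observed features, which tell us which instances to pool [7, 17, 19]. In matrix factorization, the features must be learned from the same few noisy ratings. Entrywise matrix completion has error of order $\sqrt{\log N/d}$ [1], which is uninformative for $d\le\log N$. Sparse graphon estimation is consistent at bounded $d$ [2], but that guarantee gives no rate and does not control extreme entries.

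Our contributions are the following.

- We determine the minimax rate for $\mathcal P^*$, $\rho_{01}$, and $\rho_{10}$, with no logarithmic gap. The result ranges from bounded $d$ to full observation, and from one anchor to a constant fraction.
- We attain this rate with an estimator, OME-REP, that builds independent replicates of every rating and never locates an anchor when anchors are plentiful.
- We show that selecting an anchor can lose an unbounded factor, even if an oracle reveals the exact rating probability of the selected pair.

## 2 Preliminaries

### 2.1 Task Formulation under OME

Let $\mathcal D$ be the set of pairs formed by $N$ users and $M$ items. The true preference is $r^*_{ui}\sim\mathrm{Bern}(\gamma_{ui})$. The rating $r_{ui}$ flips a true 1 with probability $\rho_{01}$ and a true 0 with probability $\rho_{10}$, so

$$h_{ui}:=\mathbb P(r_{ui}=1)=\rho_{10}+(1-\rho_{01}-\rho_{10})\gamma_{ui}.$$

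The rating is seen when $o_{ui}=1$, where $o_{ui}\sim\mathrm{Bern}(p_{ui})$ is independent of $(r^*_{ui},r_{ui})$. The propensity $p_{ui}$ may depend on the pair, and hence on $\gamma_{ui}$. Different pairs are independent, and no side features are observed.

A fixed prediction model has known losses $\ell^0_{ui},\ell^1_{ui}\in[0,1]$ against the labels 0 and 1. Writing $\operatorname{avg}$ for an arithmetic mean, the target is

$$\mathcal P^*=\operatorname{avg}_{\mathcal D}\big[\ell^0_{ui}+(\ell^1_{ui}-\ell^0_{ui})\,r^*_{ui}\big].$$

### 2.2 Existing Estimators

Let $\hat p_{ui}$ be learned propensities, which we treat as nonrandom. The OME-IPS estimator [12] reweights the surrogate loss of [16]:

$$\mathcal E_{\text{OME-IPS}}=\operatorname{avg}_{\mathcal D}\frac{o_{ui}}{\hat p_{ui}}\Big[\ell^0_{ui}+(\ell^1_{ui}-\ell^0_{ui})\frac{r_{ui}-\rho_{10}}{1-\rho_{01}-\rho_{10}}\Big].$$

Suppose that the noise rates are known, with sum bounded away from 1, and that $\hat p_{ui}=p_{ui}\ge d/M$. Then its error is $O_{\mathbb P}((Nd)^{-1/2})$.

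## 3 Methodology

### 3.1 Task Formulation with Unknown Noise Rates

Fix $\kappa\ge4$. All constants $c,C,C_0,\dots$ are positive and depend only on $\kappa$, and $M$ always exceeds such a constant. We assume

$$M\le N\le M^\kappa,\qquad 1\le d\le M,\qquad d/M\le\hat p_{ui}\le\min\{1,\kappa d/M\}.$$

Put $q_{ui}=p_{ui}/\hat p_{ui}$. The observable matrices $Y^0_{ui}=o_{ui}/\hat p_{ui}$ and $Y^1_{ui}=o_{ui}r_{ui}/\hat p_{ui}$ have means $G^0_{ui}=q_{ui}$ and $G^1_{ui}=q_{ui}h_{ui}$.

For $1/(NM)\le\alpha\le1/16$ and $0\le\xi\le1/2$, let $\mathcal M(\alpha,\xi)$ be the class of models satisfying three conditions.

- **(A1)** $1-\rho_{01}-\rho_{10}\ge1/\kappa$, and $1/\kappa\le q_{ui}\le\kappa$ for all pairs.
- **(A2)** Every nonzero singular value of $G^0$ and of $G^1$ is at least $\sqrt{NM}/\kappa$.
- **(A3)** At least $\alpha NM$ pairs have $\gamma_{ui}\ge1-\xi$, and at least $\alpha NM$ pairs have $\gamma_{ui}\le\xi$. These pairs are the *anchors*.

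With accurate propensities, (A2) says that $H=(h_{ui})$ is well conditioned and has bounded rank. Condition (A2) survives, with a larger $\kappa$, if $q_{ui}=s_ut_i$ for unknown factors bounded above and below. Weak separability is (A3) with $\alpha=1/(NM)$ and $\xi=0$.

The results are expressed through

$$y=\frac{\log N}{d},\qquad w=\min\{1,\sqrt y\},\qquad L=\frac{\log N}{\log(e+y)},\qquad \tau=\min\Big\{1,\frac{\log(1/\alpha)}{L}\Big\}.$$

Note that $w\ge d^{-1/2}$, $L\le\log N$, and $\tau\ge1/L$. Also, $L\to\infty$ uniformly in $d$.

### 3.2 Synthetic Repeated Ratings

Split the users uniformly at random into parts $U_0,U_1,U_2$ whose sizes differ by at most one. Split the items likewise into $I_0,I_1,I_2$. We describe the construction for the block $\mathcal B=U_0\times I_0$. The other eight blocks are handled by cyclic shifts of the indices. Fix $s\in\{0,1\}$ and write $Y=Y^s$.

**Rough embeddings.** Let $\|X\|_{\rm sdp}=\max\sum X_{ui}\langle v_u,v'_i\rangle$, where the maximum is over unit vectors. On $U_2\times I_1$, of size $n_1\times n_2$, let $\hat G$ minimize $\|Y-X\|_{\rm sdp}$ over matrices $X$ with entries in $[0,\kappa]$. This is a semidefinite program.

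Keep the right singular vectors of $\hat G$ with singular value at least $\sqrt{n_1n_2}/(4\kappa)$, and scale them to length $\sqrt{n_2}$. They form the columns of a matrix $\Phi$ with rows $\phi_j^\top$, $j\in I_1$. The transposed construction on $U_1\times I_2$ gives vectors $\chi_v$, $v\in U_1$.

**Replicates.** Split each of $U_1$ and $I_1$ at random into $J$ groups $U_{1,g}$ and $I_{1,g}$, again with sizes differing by at most one. For $(u,i)\in\mathcal B$, define

$$z_{ug}=\operatorname*{avg}_{j\in I_{1,g}}Y_{uj}\phi_j,\qquad z'_{ig}=\operatorname*{avg}_{v\in U_{1,g}}Y_{vi}\chi_v,\qquad K_g=\operatorname*{avg}_{U_{1,g}\times I_{1,g}}Y_{vj}\chi_v\phi_j^\top,$$

$$Z^s_{uig}=z_{ug}^\top K_g^{-1}z'_{ig}.$$

Set $Z^s_{uig}=0$ if $K_g$ is not invertible. Write $\check Z^s_{ui}$ for the same construction with one group.

Let $\mathcal F$ be generated by the splits and the data on $(U_1\cup U_2)\times(I_1\cup I_2)$. Given $\mathcal F$, the pairs $(Z^0_{uig},Z^1_{uig})$, $g\le J$, use disjoint observations and are therefore independent.

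**Lemma 3.1 (Replicates).** *There are constants $d_0,C_0,C_1,C$ with the following property. Let $d\ge d_0$ and $1\le J\le d^{1/4}\log N$. On an event in $\mathcal F$ of probability at least $1-CM^{-1/10}$, for all $(u,i)\in\mathcal B$, $g$, and $s$,*

$$\big|\mathbb E[Z^s_{uig}\mid\mathcal F]-G^s_{ui}\big|\le\epsilon:=\frac1{5\sqrt d\log^2N},\qquad \operatorname{Var}(Z^s_{uig}\mid\mathcal F)\le\sigma^2:=C_0\frac Jd\Big(1+\frac Jd\Big).$$

*If also $d\ge\log N$, then $\max|\check Z^s_{ui}-G^s_{ui}|\le C_1w$ with probability at least $1-CM^{-1/10}$.*

The embeddings need not be consistent, because their errors cancel against $K_g^{-1}$.

### 3.3 Estimation of $\rho_{01}$, $\rho_{10}$, and $\mathcal P^*$

Take $J=\lceil c_1L/\sqrt w\rceil$ for a small constant $c_1$. Let $e_j$ be the $j$-th elementary symmetric polynomial. The *polar form* of $F(x)=\sum_{j\le J}f_jx^j$ is

$$\tilde F(x_1,\dots,x_J)=\sum_jf_j\,e_j(x_1,\dots,x_J)\Big/\binom Jj.$$

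It is the unique symmetric multi-affine function that equals $F$ on the diagonal. Let $T_n$ be the Chebyshev polynomial of degree $n$. For each block, each $1\le n\le J$, and each $t$ in the grid $\{0,J^{-2},2J^{-2},\dots,1\}$, define

$$S_n^\pm(t)=\operatorname{avg}_{\mathcal B}\ \tilde T_n\Big(\big(1\pm(Z^1_{uig}-tZ^0_{uig})/\kappa\big)_{g\le J}\Big).$$

> **Algorithm 1: OME-REP.**
>
> 1. Mark a grid point $t$ with the sign $\pm$ if $S^\pm_n(t)>2$ for some block and some $n$. If $d\ge\log N$, also mark it when $\pm(\check Z^1_{ui}-t\check Z^0_{ui})>2C_1w$ for some pair.
> 2. Let $1-\hat\rho_{01}$ be the largest point marked $+$, or 0 if there is none. Let $\hat\rho_{10}$ be the smallest point marked $-$, or 1 if there is none.
> 3. Compute the propensity corrections $\pi_{ui}=\kappa^{-1}\sum_{j=0}^{\lceil\sqrt J\rceil}\prod_{g\le j}(1-Z^0_{uig}/\kappa)$.
> 4. Return
> $$\mathcal E_{\text{OME-REP}}=\operatorname{avg}_{\mathcal D}\frac{\pi_{ui}o_{ui}}{\hat p_{ui}}\Big[\ell^0_{ui}+(\ell^1_{ui}-\ell^0_{ui})\frac{r_{ui}-\hat\rho_{10}}{\max\{1-\hat\rho_{01}-\hat\rho_{10},\,1/\kappa\}}\Big].$$

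The algorithm uses $\kappa$ and $d$, but not $\alpha$, $\xi$, or the ranks.

### 3.4 Theoretical Analyses

Complete proofs are in Appendix A.

**Theorem 3.2 (Error of OME-REP).** *Let $d\ge d_0$. For every model in $\mathcal M(\alpha,\xi)$, with probability at least $1-CM^{-1/10}$,*

$$|\hat\rho_{01}-\rho_{01}|+|\hat\rho_{10}-\rho_{10}|+|\mathcal E_{\text{OME-REP}}-\mathcal P^*|\le C(\xi+w\tau^2).$$

*Proof Sketch.* The statistic $S_n^+(t)$ estimates the average of $T_n(1+q_{ui}(h_{ui}-t)/\kappa)$. For $t\ge1-\rho_{01}$, every term lies in $[-1,1]$, whatever the $q_{ui}$ are. If $t$ lies a distance $\delta$ below the anchors, they contribute about $\alpha e^{cn\sqrt\delta}$. So gaps of order $\log^2(1/\alpha)/J^2$ are visible. Our choice of $J$ keeps the variance small after averaging over pairs. ∎

**Theorem 3.3 (Minimax Lower Bound).** *Consider the all-zero prediction under squared loss. For every estimator $\mathcal E$, there is a model in $\mathcal M(\alpha,0)$ with $p_{ui}=\hat p_{ui}$ such that*

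$$\mathbb P\big(|\mathcal E-\mathcal P^*|\ge c\,w\tau^2\big)\ge1/3.$$

*The same bound holds for estimating $\rho_{01}$, and for estimating $\rho_{10}$.*

Hence the minimax rate over $\mathcal M(\alpha,0)$ is $w\tau^2$ for $d\ge d_0$. Since $\alpha=1/(NM)$ gives $\tau=1$, we obtain the following.

**Corollary 3.4 (Ratings Needed per User).** *Under (A1), (A2), and weak separability alone, $\mathcal P^*$ is uniformly consistently estimable if and only if $d/\log N\to\infty$. For fixed $\alpha$ and $\xi=0$, any fixed $d\ge d_0$ suffices.*

We next consider the strategy of [12], which selects a pair and estimates $1-\rho_{01}$ by its rating probability.

**Theorem 3.5 (Cost of Selecting an Anchor).** *For every data-dependent, possibly randomized, pair $(\hat u,\hat\imath)$, there is a model in $\mathcal M(\alpha,0)$ with $p_{ui}=\hat p_{ui}$ such that*

$$\mathbb P\big(1-\rho_{01}-h_{\hat u\hat\imath}\ge c\,w\tau\big)\ge1/4.$$

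Selection thus loses a factor $1/\tau$. The pair may be drawn uniformly from a selected set. So averaging $h_{ui}$ over any selected set also has worst-case bias at least $cw\tau/4$.

**Table 1: Orders of the error for exact anchors ($\xi=0$).**

| Setting | Fixed $d\ge d_0$ | $d\ge\log N$ |
|---|---|---|
| Known noise rates and propensities (upper bound) | $N^{-1/2}$ | $(Nd)^{-1/2}$ |
| Weak separability alone (minimax) | $1$ | $(\log N/d)^{1/2}$ |
| Fixed $\alpha$, anchor selection (lower bound) | $\log\log N/\log N$ | $(d\log N)^{-1/2}$ |
| Fixed $\alpha$ (minimax) | $(\log\log N/\log N)^2$ | $(d\log^3N)^{-1/2}$ |

Up to logarithms, unknown noise rates reduce the effective sample size from $Nd$ to $d$. Finally, low rank alone cannot replace (A2).

**Proposition 3.6 (Need for Conditioning).** *Let $N=M$, $p_{ui}=\hat p_{ui}=d/M$, $\alpha=1/16$, and $\xi=0$. Replace (A2) by $\operatorname{rank}H\le2$. Then every estimator of $\rho_{01}$ has, in some model, error at least $1/(16\sqrt d)$ with probability at least $1/3$.*

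## 4 Related Work

### 4.1 Debiased Recommendation and Label Noise

The target $\mathcal P^*$ and the estimator that we modify are due to Li et al. [12]. With observed features, Scott [19] estimates noise rates at a parametric rate from anchor sets of positive mass. Reeve and Kabán [17] obtain near-minimax classification rates under smoothness. De Juan et al. [7] give finite-sample guarantees by averaging over a learned set. Theorem 3.5 shows that such averaging is suboptimal when the features are latent. Zhu et al. [23] treat the labels of nearest neighbors as repeated labels, which again needs features. Low-rank models for the missingness pattern appear in [6, 13].

### 4.2 Sparse Matrices and Polynomial Methods

The closest work in technique is by Abbe, Li, and Sly [2]. They split the sample and use roughly estimated eigenvectors to recover the moments of a low-rank graphon at bounded degree. Our replicates build on this idea. They reach the Kesten–Stigum threshold, whereas our $d_0$ is an unspecified constant. The cancellation in Lemma 3.1 is the generalized Nyström identity [15], and the use of Grothendieck's inequality follows Guédon and Vershynin [9].

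Polynomial estimators and moment-matching priors are standard in functional estimation [5, 11, 22] and for binomial mixtures [20, 21]. The squared factor $\tau^2$ has the same source as the $(\log n/k)^2$ error of $k$ Lanczos steps in dimension $n$ [10]. Support endpoints under additive noise are studied in [4, 8], where each latent point is observed directly with noise.

## 5 Conclusion

We determined how accurately the true prediction inaccuracy can be estimated when the noise rates must be learned from sparse ratings. The answer depends mainly on the number of ratings per user and on the fraction of anchors. The limitations are the assumptions of well-conditioned low rank, propensities of comparable size, and noise rates shared by all pairs. The constants are not optimized, and we report no experiments. The smallest admissible $d_0$ and the sharp rate without (A2) remain open.

## A Proofs

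We call an event *likely* if its probability is at least $1-CM^{-1/10}$. We use Bernstein's inequality, Hoeffding's inequality for sampling without replacement, and two classical facts.

- **Grothendieck's inequality** (see [9]). Let $\|X\|_{\infty\to1}$ be the maximum of $a^\top Xb$ over sign vectors $a,b$. Then $\|X\|_{\infty\to1}\le\|X\|_{\rm sdp}\le2\|X\|_{\infty\to1}$.
- **Markov brothers' inequality** (see [3]). For $|x|\le1$ and $j\le n$, we have $|T_n^{(j)}(x)|\le T_n^{(j)}(1)=\prod_{l=0}^{j-1}\frac{n^2-l^2}{2l+1}\le n^{2j}/j!$.

### A.1 Proof of Lemma 3.1

Drop the superscript $s$. We have $0\le Y_{ui}\le M/d$ and $\operatorname{Var}Y_{ui}\le\kappa M/d$.

By the singular value decomposition, $G_{ui}=a_u^\top\Sigma b_i$ with $\operatorname{avg}a_ua_u^\top=\operatorname{avg}b_ib_i^\top=\mathrm{Id}_k$. Here $\Sigma$ is diagonal with entries in $[1/\kappa,\kappa]$. Since $\|\Sigma a_u\|^2=\operatorname{avg}_iG_{ui}^2\le\kappa^2$, we get $\|a_u\|\le\kappa^2$ and $k\le\kappa^4$. Likewise $\|b_i\|\le\kappa^2$.

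By Hoeffding's inequality, it is likely that the averages of $a_ua_u^\top$ and $b_ib_i^\top$ over each part dominate $\mathrm{Id}_k/2$. Then each $n_1\times n_2$ block of $G$ has rank $k$, and its $k$-th singular value is at least $\sqrt{n_1n_2}/(2\kappa)$.

**Step 1: the embeddings are bounded and nondegenerate.** Work on $U_2\times I_1$. Bernstein's inequality and a union bound over at most $4^N$ pairs of sign vectors show that $\|Y-G\|_{\infty\to1}\le CNM/\sqrt d$ is likely. Put $D=\hat G-G$. Since $G$ is feasible,

$$\|D\|_{\infty\to1}\le2\|Y-G\|_{\rm sdp}\le4\|Y-G\|_{\infty\to1}.$$

The entries of $D$ lie in $[-\kappa,\kappa]$, so

$$\|D\|_{\rm op}^4\le\sum_{v,j}D_{vj}\sum_{u,i}D_{uj}D_{ui}D_{vi}\le\kappa^3n_1n_2\|D\|_{\infty\to1}\le C(n_1n_2)^2/\sqrt d.$$

Choose $d_0$ so that this gives $\|D\|_{\rm op}\le\sqrt{n_1n_2}/(16\kappa)$. By Weyl's inequality, exactly $k$ singular vectors are kept. Each column of $\hat G$ has norm at most $\kappa\sqrt{n_1}$, so $\|\phi_j\|\le4\kappa^2$.

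Let $B=\operatorname{avg}_{I_1}b_j\phi_j^\top$. For a unit vector $x$, we have $(G\Phi x)_u=n_2a_u^\top\Sigma Bx$. Hence

$$\kappa n_2\sqrt{n_1}\,\|Bx\|\ge\|G\Phi x\|\ge\|\hat G\Phi x\|-\|D\Phi x\|\ge\frac{3n_2\sqrt{n_1}}{16\kappa}.$$

Each group has at least $\sqrt M$ members, and the groups are independent of the embeddings. By Hoeffding's inequality, it is likely that every $B_g=\operatorname{avg}_{I_{1,g}}b_j\phi_j^\top$ has least singular value at least $1/(8\kappa^2)$. The same holds for $A_g=\operatorname{avg}_{U_{1,g}}\chi_va_v^\top$.

**Step 2: the bias.** Conditionally on the splits and the embeddings,

$$\mathbb Ez_{ug}^\top=a_u^\top\Sigma B_g,\qquad \mathbb Ez'_{ig}=A_g\Sigma b_i,\qquad \mathbb EK_g=A_g\Sigma B_g.$$

Therefore $(\mathbb Ez_{ug})^\top(\mathbb EK_g)^{-1}\mathbb Ez'_{ig}=G_{ui}$, and each of the three factors has norm at most $C$.

Moreover, $\mathbb E\|K_g-\mathbb EK_g\|_F^2\le CJ^2/(Nd)$. So $\max_g\|K_g-\mathbb EK_g\|_F\le c\epsilon$, except with probability

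$$CJ^3/(Nd\epsilon^2)\le CM^{-1/4}\log^7N.$$

For small $c$, this gives $\|K_g^{-1}\|\le C$ and the stated bias, because $z_{ug}$ and $z'_{ig}$ are independent given $\mathcal F$.

**Step 3: the fluctuations.** Given $\mathcal F$, each of $z_{ug}$ and $z'_{ig}$ has total variance at most $CJ/d$. Expanding the bilinear form around their means gives variance at most $C(J/d+J^2/d^2)$.

Now take one group and $d\ge\log N$. Each coordinate of $z_{ug}$ or $z'_{ig}$ is a sum of independent terms bounded by $C/d$, with total variance at most $C/d$. By Bernstein's inequality, it is likely that all these sums are within $Cw$ of their means. Since $\epsilon\le w\le1$, the last claim follows. ∎

### A.2 Chebyshev Polynomials of Replicates

**Lemma A.1.** *Let $1\le n\le J$, $x\ge-1$, and $A=\max\{1,T_n(x)\}$. Let $X_1,\dots,X_J$ be independent, with $|\mathbb EX_g-x|\le1/(5J^2)$ and $\operatorname{Var}X_g\le\sigma^2$. Then*

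$$|\mathbb E\tilde T_n(X)-T_n(x)|\le A/4,\qquad \operatorname{Var}\tilde T_n(X)\le2A^2V,\qquad V:=\big(1+(e^4\sigma^2)^{1/3}\big)^{3J}.$$

*Proof.* Let $f_j=T_n^{(j)}(x)/j!$. We claim that $|f_j|\le AJ^{2j}/j!^2$. For $|x|\le1$, this is the Markov brothers' inequality. For $x\ge1$, the ratio $f_j/T_n(x)$ equals $e_j$ evaluated at the numbers $1/(x-x_l)$, where the $x_l$ are the roots of $T_n$. This ratio is nonnegative and nonincreasing in $x$, which proves the claim.

By uniqueness of the polar form,

$$\tilde T_n(X)=\sum_jf_j\,e_j(X_1-x,\dots,X_J-x)\Big/\binom Jj.$$

Expand this in the orthogonal products $\prod_{g\in S}(X_g-\mathbb EX_g)$. For $|S|=j$, the coefficient has absolute value at most

$$\sum_{l=0}^{J-j}|f_{j+l}|\frac{\binom{J-j}l}{\binom J{j+l}}(5J^2)^{-l}=\binom Jj^{-1}\sum_{l=0}^{J-j}|f_{j+l}|\binom{j+l}j(5J^2)^{-l}\le\binom Jj^{-1}\frac{AJ^{2j}}{j!^2}\,e^{1/5}.$$

For $S=\emptyset$ the coefficient is the mean. Its terms with $l\ge1$ total at most $A(e^{1/5}-1)\le A/4$. Finally, $J^j/j!\le e^j\binom Jj$ gives

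$$\operatorname{Var}\tilde T_n(X)\le e^{2/5}A^2\sum_{j\ge1}\binom Jj^3(e^4\sigma^2)^j\le2A^2V.\qquad∎$$

### A.3 Proof of Theorem 3.2

**Step 1: the choice of $J$.** Put $J_*=L/\sqrt w$ and take $c_1\le1/2$. For large $M$,

$$J\le2c_1J_*\le d^{1/4}\log N,\qquad \epsilon\le\frac1{5J^2},\qquad J^{-2}\le\frac{Cw}{L^2}\le Cw\tau^2.$$

We claim that $J_*\log(1+(J_*/d)^{1/3})\le\log N$. If $y\le1$, the left side is at most $J_*^{4/3}d^{-1/3}\le\log N$. If $y>1$, it is at most $L\log(1+y)\le\log N$.

Let $\zeta=(J/d)^{1/3}$. The variance bound in Lemma 3.1 satisfies $1+(e^4\sigma^2)^{1/3}\le(1+C\zeta)^2$. So

$$\log V\le CJ\log(1+\zeta)\le2Cc_1\log N,$$

with $C$ independent of $c_1$. Since $N\le M^\kappa$, we can fix $c_1$ so that $V\le M^{1/8}$.

We treat each block separately and take a union bound over the nine blocks. Means and variances below are conditional on the block's $\mathcal F$, on the event of Lemma 3.1.

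Suppose that $\Xi_{ui}$ is a function of the replicates of $(u,i)$. Two such variables are independent unless they share a user or an item. Hence

$$\operatorname{Var}(\operatorname{avg}_{\mathcal B}\Xi_{ui})\le\frac8M\max_{\mathcal B}\operatorname{Var}\Xi_{ui}.\tag{1}$$

Put $b=1-\rho_{01}$, $\hat b=1-\hat\rho_{01}$, and $x_{ui}=1+q_{ui}(h_{ui}-t)/\kappa\in[0,2]$. Lemma A.1 applies to each term of $S_n^+(t)$ with $x=x_{ui}$.

**Step 2: no point $t\ge b$ is marked $+$.** For such $t$, every $x_{ui}$ lies in $[0,1]$. So $\mathbb ES_n^+(t)\le5/4$ and $\operatorname{Var}S_n^+(t)\le16M^{-7/8}$. There are at most $CJ^3\le CM^{3/4}\log^3N$ statistics. By Chebyshev's inequality, it is likely that none exceeds 2. By Lemma 3.1, it is also likely that the second marking rule marks no $t\ge b$. Thus $\hat b\le b$.

**Step 3: many anchors.** Suppose that $\alpha\ge M^{-1/(48\kappa)}$. Put

$$\lambda=\log(1/\alpha),\qquad\delta=\xi+(3\kappa\lambda/J)^2.$$

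We show that $b-\hat b\le3\delta$ is likely. This is trivial if $b<3\delta$. Otherwise, choose a grid point $t\in[b-3\delta,b-2\delta]$, and let $n=\lceil3\kappa\lambda/\sqrt\delta\rceil\le J$.

For $0\le v\le1$, we have $\sqrt v\le\operatorname{arccosh}(1+v)\le\sqrt{2v}$. This has two consequences.

- A pair with $\gamma_{ui}\ge1-\xi$ has $x_{ui}\ge1+\delta/\kappa^2$, so $T_n(x_{ui})\ge\alpha^{-3}/2$.
- Every pair has $x_{ui}\le1+3\delta$, so $\max\{1,T_n(x_{ui})\}\le e^{n\sqrt{6\delta}}\le\alpha^{-9\kappa}$.

In some block, determined by the splits, at least a fraction $\alpha$ of the pairs have $\gamma_{ui}\ge1-\xi$. For that block, Lemma A.1 and (1) give

$$\mathbb ES_n^+(t)\ge\tfrac38\alpha^{-2}-\tfrac54>3,\qquad\operatorname{Var}S_n^+(t)\le16M^{-7/8}\alpha^{-18\kappa}\le16M^{-1/2}.$$

So $t$ is likely to be marked, and then

$$b-\hat b\le3\xi+C\min\{1,w\lambda^2/L^2\}\le3\xi+Cw\tau^2.$$

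The last inequality uses $w=1$ when $y\ge1$, and $\lambda\le2\log N\le3L$ when $y<1$.

**Step 4: few anchors.** Suppose that $\alpha<M^{-1/(48\kappa)}$. Then $\tau\ge1/(48\kappa^2)$, so it suffices to show that $b-\hat b\le\xi+Cw$. This is trivial if $d<\log N$. Otherwise, by Lemma 3.1, it is likely that an anchor triggers the second marking rule at every grid point $t\le b-\xi-5\kappa C_1w$. The grid spacing is at most $Cw$, so the bound follows.

Steps 2–4 apply to $\hat\rho_{10}$ with $t-h_{ui}$ in place of $h_{ui}-t$.

**Step 5: the propensity corrections.** The factors $1-Z^0_{uig}/\kappa$ are independent and have variance at most $\sigma^2$. Their means are within $\epsilon$ of $m=1-q_{ui}/\kappa\in[0,1-\kappa^{-2}]$. So these means have absolute value at most $\bar m=1-\kappa^{-2}/2$. Since $1/q_{ui}=\kappa^{-1}\sum_{j\ge0}m^j$,

$$|\mathbb E\pi_{ui}-1/q_{ui}|\le\sum_{j\ge1}j\epsilon\bar m^{j-1}+C\bar m^{\sqrt J}\le CJ^{-2}.$$

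A product of $j$ factors has variance at most $(1+\sigma^2)^j-1\le j\sigma^2V$. Hence

$$\operatorname{Var}\pi_{ui}\le v:=CJ^{3/2}\sigma^2M^{1/8}.$$

Fix numbers $\omega_{ui}\in[-1,1]$, and let $\Theta=\operatorname{avg}_{\mathcal B}\omega_{ui}\pi_{ui}Y^s_{ui}$. The data in $\mathcal B$ are independent of that block's corrections. So $\mathbb E\Theta$ is within $CJ^{-2}$ of $\operatorname{avg}_{\mathcal B}\omega_{ui}G^s_{ui}/q_{ui}$. By the law of total variance and (1),

$$J^4\operatorname{Var}\Theta\le CJ^4\Big(\frac{1+v}{Nd}+\frac vM\Big)\le CM^{-1/4}\log^8N.$$

Here we used $\sigma^2\le C(J/d)\log N$, $J\le d^{1/4}\log N$, and $d\le M$. Thus $|\Theta-\mathbb E\Theta|\le J^{-2}$ is likely.

**Step 6: conclusion.** Apply Step 5 to the three choices $(\omega,s)=(\ell^0,0)$, $(\ell^1-\ell^0,0)$, and $(\ell^1-\ell^0,1)$. The estimator is a linear combination of the resulting averages. Its coefficients are bounded Lipschitz functions of $(\hat\rho_{01},\hat\rho_{10})$. By Steps 2–4 and (A1), it is likely to lie within $C(\xi+w\tau^2)$ of

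$$\operatorname{avg}_{\mathcal D}\Big[\ell^0_{ui}+(\ell^1_{ui}-\ell^0_{ui})\frac{h_{ui}-\rho_{10}}{1-\rho_{01}-\rho_{10}}\Big].$$

This is the unconditional mean of $\mathcal P^*$. Since $\operatorname{Var}\mathcal P^*\le1/(NM)$, it is likely that $\mathcal P^*$ lies within $J^{-2}$ of its mean. ∎

### A.4 Proof of Theorem 3.3

**Step 1: two measures with equal moments.** Let

$$n=\lceil10L\rceil,\qquad\beta=\tau L/4,\qquad x_*=\cosh(\beta/n).$$

Then $c\tau^2\le x_*-1\le1$. Lagrange interpolation at $x_j=\cos(j\pi/n)$ gives weights $l_j$ such that $F(x_*)=\sum_{j=0}^nl_jF(x_j)$ for every polynomial $F$ of degree at most $n$. The weight $l_j$ has sign $(-1)^j$. Taking $F=1$ and $F=T_n$ gives $\sum l_j=1$ and $\sum|l_j|=\cosh\beta$. Therefore

$$\nu_0=\frac2{1+\cosh\beta}\sum_{j\text{ even}}l_j\delta_{x_j},\qquad\nu_1=\frac2{1+\cosh\beta}\Big(\delta_{x_*}+\sum_{j\text{ odd}}|l_j|\delta_{x_j}\Big)$$

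are probability measures whose first $n$ moments agree. Also,

$$\nu_1(\{x_*\})\ge e^{-\beta}\ge\alpha^{1/4}\ge N^{-1/2}.$$

**Step 2: two priors.** Let $\eta=w/(8\sqrt\kappa)$ and $p_{ui}=\hat p_{ui}$. Under prior $s\in\{0,1\}$, the probability $h_{ui}=h_u$ depends only on the user:

- $\lceil N/4\rceil$ fixed users have $h_u=1/4$.
- Another $\lceil N/4\rceil$ fixed users have $h_u=1/2+\eta$.
- The remaining users, at least $N/3$ in number, have $h_u=1/2+\eta X_u$ with independent $X_u\sim\nu_s$.

Set $\rho_{10}=1/4$ and $1-\rho_{01}=b_s$, where $b_0=1/2+\eta$ and $b_1=1/2+\eta x_*$. This determines $\gamma_{ui}\in[0,1]$. The matrix $H$ has rank one and entries in $[1/4,3/4]$, and (A1) and (A2) hold.

Under prior 0, (A3) always holds. Under prior 1, the number of users with $X_u=x_*$ is binomial with mean at least $N\alpha^{1/4}/3\ge\sqrt N/3$. With probability $1-o(1)$, it is at least $N\alpha^{1/4}/6\ge\alpha N$, so (A3) holds.

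**Step 3: the data distributions are close.** Let $\Lambda_\theta$ be the likelihood ratio of user $u$'s data under $h_u=1/2+\theta$ against $h_u=1/2$. Under the latter,

$$\mathbb E\Lambda_\theta\Lambda_{\theta'}=\prod_i(1+4p_{ui}\theta\theta').\tag{2}$$

The coefficient of $(\theta\theta')^j$ is nonnegative and at most $(4\kappa d)^j/j!$. Apply Cauchy–Schwarz, using $|\theta|\le2\eta$ and the matching moments. The squared $L^1$ distance between the two distributions of this user's data is at most

$$4\sum_{j>n}\frac{(16\kappa d\eta^2)^j}{j!}\le4\sum_{j>n}\Big(\frac{e\,dw^2}{40L}\Big)^j.$$

Now $dw^2/L=\log(e+y)/\max\{1,y\}\le4(e+y)^{-1/2}$. So this bound is at most $8(e+y)^{-5L}=8N^{-5}$. Summing the distances over users, the total variation distance between the two data distributions is $O(N^{-3/2})$.

**Step 4: the targets are separated.** The values of $\rho_{01}$ differ by $b_1-b_0\ge cw\tau^2$.

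For the all-zero prediction, $\mathcal P^*=\operatorname{avg}r^*_{ui}$. Its mean under prior $s$ is $(\bar h-1/4)/(b_s-1/4)$, where $\bar h\ge5/16$ is the common prior mean of $\operatorname{avg}h_u$. The two means differ by at least $(b_1-b_0)/4$. Under either prior,

$$\operatorname{Var}\mathcal P^*\le(C\eta^2+1/M)/N\le Cw^2/N.$$

Since $\tau\ge1/\log N$, the standard deviation is $o(w\tau^2)$.

Suppose that an estimator of either target violated the theorem for a sufficiently small $c$. Thresholding it would distinguish the priors with both error probabilities at most $1/3+o(1)$, contradicting Step 3. Exchanging the labels 0 and 1 gives the claim for $\rho_{10}$. ∎

### A.5 Proof of Theorem 3.5

Let $\delta=cw\tau$ with $c\le1/4$. Give $\lceil N/4\rceil$ fixed users the value $h_u=1/4$. Independently give each other user $h_u=1/2+\delta$ with probability $\alpha^{1/4}\le1/2$, and $h_u=1/2$ otherwise. Set $\rho_{10}=1/4$ and $1-\rho_{01}=1/2+\delta$. As in A.4, the model lies in $\mathcal M(\alpha,0)$ with probability $1-o(1)$.

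Let $D_u=\sum_io_{ui}(2r_{ui}-1)$. If $y\le1$, then

$$\mathbb Ee^{wD_u}\le\exp\big(\kappa d(\cosh w-1+2\delta\sinh w)\big)\le N^{2\kappa}.$$

If $y>1$, then $\mathbb E(e+y)^{D_u}\le\exp(\kappa d(e+y))\le N^{4\kappa}$. In both cases, $\max_uD_u\le CL/w$ with probability at least $1-1/N$, where $C$ does not depend on $c$.

On this event, for small $c$, every user's likelihood ratio satisfies

$$\Lambda_\delta\le e^{2\delta D_u}\le e^{2cC\tau L}\le\alpha^{-1/4}.$$

Users are independent, so every user's posterior odds of having $h_u=1/2+\delta$ are at most 2. The selected pair therefore has $h_{\hat u\hat\imath}\le1/2$ with probability at least $1/3-o(1)$. Hence some model in $\mathcal M(\alpha,0)$ satisfies the claim. ∎

### A.6 Proof of Proposition 3.6

Give $\lceil N/2\rceil$ users the value $h_{ui}=1/4=\rho_{10}$. Under prior 0, the other users have $h_{ui}=1/2=1-\rho_{01}$. Under prior 1, they have $h_{ui}=1/2+\delta s_ut_i$, with independent uniform signs, $\delta=1/(8\sqrt d)$, and $1-\rho_{01}=1/2+\delta$. Both priors lie in the stated class with probability $1-o(1)$.

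By the computation in (2), the $\chi^2$ divergence between the data distributions satisfies

$$1+\chi^2\le\mathbb E\exp\Big(\frac{SS'}{16M}\Big)\le\mathbb E\exp\Big(\frac{S^2}{512M}\Big)\le\Big(1-\frac1{256}\Big)^{-1/2},$$

where $S$ and $S'$ are independent sums of at most $M$ uniform signs. So the total variation distance is below $1/30$, while the values of $\rho_{01}$ differ by $\delta$. The testing argument of A.4 completes the proof. ∎
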